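# Adam's Margin Error Is Quadratic in the Stepsize: The Sharp $T^{-2/3}$ Rate on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-batch Adam without a stability constant maximizes the $\ell_\infty$ margin on separable data. The best guarantee we know of has order $T^{-1/3}\log T$, and no matching lower bound is available. This paper determines the rate. On every separable dataset, for exponential, logistic, and multiclass cross-entropy loss, we prove that the margin gap is $O\big((1+\sum_{t<T}\eta_t^3)/\sum_{t<T}\eta_t\big)$. A small constant stepsize $\eta$ therefore leaves a gap of $O(\eta^2)$, and tuning it to the horizon gives $O(T^{-2/3})$. No uniqueness or general-position assumption is made. The proof combines a one-step bound on Adam's coordinate speeds, which is tight to second order, with a KL recursion toward the optimal face of the dual linear program. A dataset of two examples attains the bound, for all momentum parameters in our range outside one explicit curve.

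## 1 Introduction

On separable data, the classifier that an optimizer selects matters only if it is approached within a realistic number of steps. Gradient descent reaches its Euclidean max-margin limit at a logarithmic rate (Soudry et al. 2018). Adam with a negligible stability constant reaches an $\ell_\infty$ max-margin limit at a polynomial rate (Zhang, Zou, and Cao 2024). Those authors remark that observed margins often converge faster than their bounds, which leaves the true exponent and the best stepsize schedule undetermined.

We settle both for full-batch Adam (Kingma and Ba 2015). With $g_t=-\nabla L(w_t)$ and $m_{-1}=v_{-1}=0$, the iteration is

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
u_t&=m_t/(\sqrt{v_t}+\epsilon), & w_{t+1}&=w_t+\eta_tu_t,
\end{aligned}\tag{1}
$$

with all operations taken coordinatewise. Table 1 lists the resulting rates.

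| Schedule | Zhang, Zou, and Cao (2024) | This paper |
|---|---|---|
| $\eta_t\asymp t^{-a}$, $0<a<1/3$ | $T^{-a/2}$ | $T^{-2a}$ |
| $a=1/3$ | $T^{-1/6}$ | $T^{-2/3}\log T$ |
| $1/3<a<2/3$ | $T^{-a/2}$ | $T^{a-1}$ |
| $a=2/3$ | $T^{-1/3}\log T$ | $T^{-1/3}$ |
| constant $\eta\asymp T^{-1/3}$ | not covered | $T^{-2/3}$ |

*Table 1: Order of the margin gap on a fixed dataset with $\epsilon=0$. Theorem 1 proves the last column, and Theorem 2 shows that each of its entries is attained.*

There are three contributions. First, we bound the speed of every Adam coordinate by a common quantity plus a telescoping term, and show that a coordinate with a slowly varying gradient meets this bound up to second order. Second, we use this to bound the unnormalized margin deficit by a constant plus the sum of the *cubed* stepsizes. Third, we give a matching lower bound. The setting is deterministic linear classification with $\beta_1\le\beta_2$, and the constants depend on the dataset. A positive $\epsilon$ is allowed for as long as the gradient dominates it.

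## 2 Related Work and Problem Setup

For exponentially tailed losses, steepest descent maximizes the margin in the norm that defines it (Gunasekar et al. 2018). Normalized steps give a gap of order $T^{-1/2}\log T$, including for sign descent and its momentum variant (Nacson et al. 2019; Fan, Schmidt, and Thrampoulidis 2025). In the Euclidean case the gap improves to $O(1/T)$, because the dual objective is smooth (Ji and Telgarsky 2021). The dual objective for the $\ell_\infty$ margin is piecewise linear, so that argument does not apply.

The example weights of such methods evolve by multiplicative updates. This view is used for AdaBoost by Freund, Grigas, and Mazumder (2013) and for gradient descent by Ji and Telgarsky (2021). X. Wang et al. (2026) use it to control the dual gap of memoryless smoothed sign descent by a KL recursion. Our recursion (14) has the same form as theirs, with an added term that accounts for Adam's moments.

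Adam's bias depends on the regime. With fixed $\epsilon>0$ its limit is Euclidean (B. Wang et al. 2022), and Fan and Szepesvári (2026) study how the geometry changes along such a trajectory. Per-sample updates can alter the limit (Baek, Song, and Yun 2026). Gronich and Vardi (2026a,b) study homogeneous networks in continuous time.

The closest work is Zhang, Zou, and Cao (2024). For $\epsilon=0$, $\beta_1\le\beta_2$, and vanishing stepsizes, they bound the gap by $O\big((1+\sum\eta_t^{3/2})/\sum\eta_t\big)$. Fan, Schmidt, and Thrampoulidis (2025) extend the analysis to multiclass data. The idea of bounding Adam's average update by a telescoping sum of $\log v_t$ is due to Xie and Li (2024). Proposition 2 refines it to a one-step inequality whose slack is quadratic.

Let $z_1,\dots,z_n\in\mathbb R^d$ be the signed examples, collected as the rows of $Z$, and put $R=\max_i\|z_i\|_1$. Define

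$$
\gamma(w)=\min_iz_i^\top w,\qquad \gamma_\infty=\max_{\|u\|_\infty\le1}\gamma(u),\qquad \mathcal D(w)=\gamma_\infty\|w\|_\infty-\gamma(w).
$$

We call $\mathcal D(w)\ge0$ the *deficit* and $\mathcal D(w)/\|w\|_\infty$ the *margin gap*. Cumulative time is $S_t=\sum_{k<t}\eta_k$.

**Data and loss assumptions.** The data satisfy $\gamma_\infty>0$. The loss is either

$$
L(w)=E(w):=\sum_ie^{-z_i^\top w}\qquad\text{or}\qquad L(w)=\sum_{I\in\mathcal I}\log\Big(1+\sum_{i\in I}e^{-z_i^\top w}\Big),\tag{2}
$$

where $\mathcal I$ is a partition of $[n]$. Singleton blocks give the logistic loss. Multiclass cross-entropy has one block per labeled point $(x,y)$, consisting of the vectors $\operatorname{vec}((e_y-e_c)x^\top)$ with $c\ne y$.

**Algorithm assumptions.** We take $0\le\beta_1\le\beta_2<1$, $\beta_2>0$, and $\epsilon\ge0$. As in Zhang, Zou, and Cao (2024), no coordinate of $g_0$ vanishes, so $v_t>0$ for all $t$. The stepsizes are positive, and from some index $t_0$ on they satisfy

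$$
\beta_2^{1/8}\eta_t\le\eta_{t+1}\le\eta_t\le\bar\eta,\tag{3}
$$

where the threshold $\bar\eta$ is supplied by Theorem 1. This covers small constant stepsizes and all decaying power schedules. When $\epsilon=0$, bias correction multiplies $\eta_t$ by $\sqrt{1-\beta_2^{t+1}}/(1-\beta_1^{t+1})$, and a corrected power schedule still satisfies (3).

## 3 Dual Geometry and Coordinate Speeds

### 3.1 The Optimal Dual Face

Let $\mathcal P$ be the probability simplex in $\mathbb R^n$. For $p\in\mathcal P$, put

$$
q(p)=Z^\top p,\qquad \Delta(p)=\|q(p)\|_1-\gamma_\infty .
$$

By the minimax theorem, $\Delta\ge0$ and the set $\mathcal P^\star=\{p:\Delta(p)=0\}$ is nonempty, compact, and convex. Let $J$ be the set of coordinates $j$ such that $q_j(p)\ne0$ for some $p\in\mathcal P^\star$.

**Proposition 1 (Signs and multiplicative rounding).**

(a) There is a vector $s$, with $s_j=\pm1$ on $J$ and $s_j=0$ elsewhere, such that $s_jq_j(p)=|q_j(p)|$ for all $j$ and all $p\in\mathcal P^\star$. There is also a point $p^\circ\in\mathcal P^\star$ with $c_\star:=\min_{j\in J}|q_j(p^\circ)|>0$.

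(b) There is $\mu>0$ such that every $p\in\mathcal P$ with $\Delta(p)\le\mu/2$ admits $\bar p\in\mathcal P^\star$ satisfying, coordinatewise,

$$
\bar p\le\big(1+2\Delta(p)/\mu\big)p,\qquad |q(\bar p)|\le2|q(p)|.\tag{4}
$$

*Proof idea.* Part (a) is complementary slackness. For (b), write $p$ as a mixture of the vertices of a cell on which every $|q_j|$ is linear, and discard the suboptimal vertices. The constant $\mu$ is a vertex suboptimality gap of the kind used by Weed (2018).

### 3.2 A Speed Bound That Is Tight to Second Order

Fix one coordinate and suppress its index. Put

$$
b=\frac{1-\beta_1}{1-\beta_2},\qquad \theta=\frac{b-1}{1-\beta_1},\qquad U_t=\frac{b\beta_2v_t-\beta_1m_t^2}{b-1}.
$$

If $\beta_1=\beta_2$, then $\theta=0$ and we take $U_t=v_t$. With $g_k=0$ for $k<0$, we measure the recent variation of the gradient by

$$
\Omega_t^2=(1-\beta_2)\sum_{k\ge0}\beta_2^k(g_{t-k}-g_t)^2 .
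$$

**Proposition 2 (Speed bound).** The following hold for every scalar sequence with $g_0\ne0$, with constants $c,C>0$ that depend only on $\beta_1,\beta_2$.

(a) We have $m_t^2\le bv_t$ and $(1-\beta_1)v_t\le U_t\le Cv_t$. For $t\ge1$,

$$
\sigma_t:=1+\frac\theta2\log\frac{U_t}{U_{t-1}}-\frac{|m_t|}{\sqrt{v_t}}\ \ge\ 0.\tag{5}
$$

(b) We have $g_tu_t\ge|g_t|-C(\Omega_t+\epsilon)$.

(c) If $t\ge1$ and $\Omega_t<c|g_t|$, then $m_t$ has the sign of $g_t$, and $\sigma_t\le C\Omega_t^2/g_t^2$.

*Proof idea.* Jensen's inequality and the weighted AM–GM inequality give (5). Equality holds for a constant gradient. A smooth nonnegative function grows at most quadratically near a zero, which gives (c).

## 4 A Corrected KL Recursion Gives the Rate

Write $g_t=G_tq_t$ with $q_t=q(p_t)$, where $p_t\in\mathcal P$ holds the normalized example weights and $G_t>0$ is their total mass. Let $\tilde p_{t,i}=e^{-z_i^\top w_t}/E(w_t)$. For exponential loss, $\tilde p_t=p_t$.

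**Theorem 1 (Cubic deficit bound).** There are $\bar\eta,C>0$, depending only on $Z,\beta_1,\beta_2$, with the following property. Suppose that (3) holds for $t\ge t_0$, and that $\epsilon\le\bar\eta\|g_t\|_1$ for all $t<T$. Then

$$
\mathcal D(w_T)\le C_0+C\sum_{t<T}\eta_t^3,\qquad \gamma(w_T)\ge\frac{\gamma_\infty}2S_T-C_0.\tag{6}
$$

The constant $C_0$ also depends on the loss, $w_0$, $t_0$, and the first $t_0$ stepsizes. It does not depend on $T$, $\epsilon$, or the later stepsizes. In particular, once $S_T\ge4C_0/\gamma_\infty$,

$$
\gamma_\infty-\frac{\gamma(w_T)}{\|w_T\|_\infty}\le\frac{4R}{\gamma_\infty}\cdot\frac{C_0+C\sum_{t<T}\eta_t^3}{S_T}.\tag{7}
$$

The condition on $\epsilon$ is vacuous when $\epsilon=0$.

*Principal proof chain.* After a transient, $U_{t,j}\le C_U^2G_t^2$ for a constant $C_U$. Define a common speed, a correction term, and a corrected iterate:

$$
\rho_t=1+\theta\log\frac{G_t}{G_{t-1}},\qquad K_{t,j}=\theta\log\frac{C_UG_t}{\sqrt{U_{t,j}}}\ge0,\qquad \hat w_t=w_{t+1}+\eta_t\,s\odot K_t.\tag{8}
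$$

By (5), no coordinate of the iterate exceeds $\sum\eta_t\rho_t$ in magnitude by more than a constant. Each coordinate in $J$ falls short of this pace by a nonnegative amount $\delta_{t,j}$:

$$
s_j(\hat w_{t,j}-\hat w_{t-1,j})=\eta_t\rho_t-\delta_{t,j}.\tag{9}
$$

By Proposition 2(c), the shortfall is $O(\eta_t^3)$, up to summable terms, whenever $s_jq_{t,j}$ is bounded below by a positive constant.

Coordinates outside $J$ may oscillate, but an optimal dual point does not see them. For every $p\in\mathcal P^\star$,

$$
q(p)^\top(\hat w_t-\hat w_{t-1})=\gamma_\infty\eta_t\rho_t-\sum_{j\in J}|q_j(p)|\,\delta_{t,j}.\tag{10}
$$

We therefore restrict the soft margin to the optimal face. Let

$$
\Psi_t=\min_{p\in\mathcal P^\star}\Big\{q(p)^\top\hat w_t+\sum_ip_i\log p_i\Big\},\tag{11}
$$

with minimizer $\pi_t$. Its excess over the usual soft margin $-\log E(w_{t+1})$ is

$$
V_t=\Psi_t+\log E(w_{t+1})=\min_{p\in\mathcal P^\star}\Big\{\mathrm{KL}(p\,\|\,\tilde p_{t+1})+\eta_t\sum_{j\in J}|q_j(p)|K_{t,j}\Big\}.\tag{12}
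$$

Testing $\pi_t$ in $\Psi_{t-1}$ and $\pi_{t-1}$ in $\Psi_t$ gives

$$
-\sum_{j\in J}|q_j(\pi_t)|\,\delta_{t,j}\ \le\ \Psi_t-\Psi_{t-1}-\gamma_\infty\eta_t\rho_t\ \le\ 0.\tag{13}
$$

The upper inequality yields the recursion

$$
V_t-V_{t-1}\le-\eta_t\Delta(p_t)+C\bar\eta\,\eta_t.\tag{14}
$$

Together with (4), this keeps $V_t$ small, so $\pi_t$ stays close to $p_t$.

If the dual optimum is not unique, some $q_j(\pi_t)$ with $j\in J$ can still be near zero, and the shortfall of that coordinate can be large. In (13), however, such a shortfall carries at most half the weight that it carries in (10) at $p^\circ$. Since $\Psi_t\le q(p^\circ)^\top\hat w_t$, these terms can be absorbed, which proves (6). Appendix C contains every step.

**Rate scope.** Substituting the schedules into (7) gives Table 1. A constant stepsize $\eta\le\bar\eta$ has $t_0=0$, so $C_0$ is uniform in $\eta$ and the gap is $O(\eta^2+1/(\eta T))$.

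The same rates hold for the distance from $w_T/\|w_T\|_\infty$ to the set $\{u:\|u\|_\infty\le1,\ Zu\ge\gamma_\infty\mathbf 1\}$ of max-margin separators. This follows because the distance to a fixed nonempty polyhedron is at most a constant times the largest constraint violation (Hoffman 1952).

## 5 A Two-Cycle Attains the Rate

Take exponential loss, $\epsilon=0$, and

$$
z_1=(1,1,0,1),\qquad z_2=(1,0,1,-1).\tag{15}
$$

Put $\chi=1+\beta_1^2\beta_2-3\beta_1(1+\beta_2)$. The default parameters $(0.9,0.999)$ have $\chi<0$, and $\beta_1\le1/6$ implies $\chi>0$.

**Theorem 2 (Matching lower bound).** Suppose $\chi\ne0$. There are $\eta_*,c,C>0$, depending only on $\beta_1,\beta_2$, with the following property. For every sequence $(\eta_t)_{t\ge2}$ satisfying

$$
0<(1-\eta_*)\eta_t\le\eta_{t+1}\le\eta_t\le\eta_*,\tag{16}
$$

there are an initial point with $\|w_0\|_\infty\le2$ and stepsizes $\eta_0,\eta_1\in(0,C\eta_2]$ such that, for all $T\ge1$,

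$$
\mathcal D(w_T)\ge\frac12+c\sum_{t<T}\eta_t^3,\qquad \frac{\mathcal D(w_T)}{\|w_T\|_\infty}\ge c\,\frac{1+\sum_{t<T}\eta_t^3}{1+S_T}\ge\frac c2\,T^{-2/3}.\tag{17}
$$

If $\chi>0$, this holds on a nonempty open set of triples $(w_0,\eta_0,\eta_1)$. For bias-corrected RMSProp ($\beta_1=0$), it holds for every schedule that satisfies (16) from $t=0$, with no stepsize altered.

*Proof idea.* The fourth coordinate follows a two-cycle of amplitude $\Theta(\eta_t)$. Two-cycles of Adam on quadratics were studied by Bock and Weiß (2019). The oscillation modulates the second and third gradient coordinates, but to first order it leaves the first one unchanged. Root-mean-square normalization then slows coordinates two and three by $\Theta(\eta_t^2)$ relative to coordinate one, and this lag accumulates in the deficit. The condition $\chi\ne0$ makes the cycle hyperbolic, so it persists under slowly varying stepsizes.

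## 6 Limitations and Conclusions

The constants in Theorem 1 depend on the conditioning of the margin program, through $\mu$ and $c_\star$. The rates therefore hold on each fixed dataset and are not claimed uniformly over datasets. Theorem 2 is a worst-case statement. For $\chi<0$ its cycle is unstable, so it does not establish a lower bound for typical initializations. The curve $\chi=0$ is excluded from Theorem 2 only. Mini-batches and the range $\beta_1>\beta_2$ are not treated.

Within these limits, the optimal exponent for Adam's margin convergence is $2/3$, and it is reached by stepsizes of order $T^{-1/3}$. Adam's moments perturb each update at first order in the stepsize. On the coordinates that determine the margin, these perturbations either telescope or are shared by all of them. Only the second-order effect accumulates in the deficit.

## A. Example Weights and Notation

For both losses in (2), $-\nabla L(w)=Z^\top\lambda(w)$. For exponential loss, $\lambda_i(w)=e^{-z_i^\top w}$. For the second loss, this weight is divided by $1+\sum_{k\in I}e^{-z_k^\top w}$, where $I$ is the block containing $i$. We write

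$$
G_t=\sum_i\lambda_i(w_t),\qquad p_t=\lambda(w_t)/G_t,\qquad E_t=E(w_t),\qquad \Delta_t=\Delta(p_t).
$$

The logarithms of the numerator and denominator of $\lambda_i$ are each $R$-Lipschitz, so

$$
|\log\lambda_i(w)-\log\lambda_i(w')|\le2R\|w-w'\|_\infty.\tag{18}
$$

The denominator lies in $[1,1+E]$. Together with $\log(1+E)\le L\le E$, this gives

$$
\Big|\log\frac{p_{t,i}}{\tilde p_{t,i}}\Big|\le E_t,\qquad \frac{E_t}{1+E_t}\le G_t\le E_t,\qquad L\le E\le e^L-1.\tag{19}
$$

## B. Dual Geometry and Speed Proofs

### Proof of Proposition 1

**Signs.** Let $u^\star$ maximize $\gamma$ on the cube. For $p\in\mathcal P^\star$,

$$
\gamma_\infty\le q(p)^\top u^\star\le\|q(p)\|_1=\gamma_\infty .
$$

Thus $u_j^\star=\operatorname{sign}q_j(p)$ whenever $q_j(p)\ne0$. Take $s_j=u^\star_j$ on $J$. For each $j\in J$, choose an optimal point with $q_j\ne0$, and let $p^\circ$ be the average of these points. Their signs agree, so $c_\star>0$.

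**Rounding.** The simplex is covered by the polytopes $\{p\in\mathcal P:\varsigma_jq_j(p)\ge0\ \forall j\}$ with $\varsigma\in\{\pm1\}^d$. On each of them, every $|q_j|$ is linear and $\Delta$ is affine. Let $\mu$ be the smallest positive value of $\Delta$ at a vertex of any of these polytopes, and let $\mu=1$ if there is no such value.

Write $p$ as a mixture of the vertices of a polytope that contains it, and let $\vartheta$ be the total weight on optimal vertices. Then $\Delta(p)\ge(1-\vartheta)\mu$. Hence $\vartheta\ge1/2$ and $1/\vartheta\le1+2\Delta(p)/\mu$.

Let $\bar p$ be the normalized mixture of the optimal vertices. The discarded vertices contribute nonnegatively to every $p_i$ and every $|q_j(p)|$. Therefore $\vartheta\bar p\le p$ and $\vartheta|q(\bar p)|\le|q(p)|$, which gives (4). ∎

### Proof of Proposition 2

**Part (a).** At $t=0$ we have $m_0^2\le(1-\beta_1)g_0^2=bv_0$. Consider any pair $(m,v)$ with $v>0$ and $m^2\le bv$, and its update $(m',v')$ by any gradient $g$. Jensen's inequality gives $m'^2\le\beta_1m^2+(1-\beta_1)g^2$. Also $bv'=b\beta_2v+(1-\beta_1)g^2$. Subtracting,

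$$
bv'-m'^2\ge b\beta_2v-\beta_1m^2\ge b(\beta_2-\beta_1)v=(b-1)(1-\beta_1)v.\tag{20}
$$

This proves $m_t^2\le bv_t$ by induction, and it gives the lower bound on $U_t$. The upper bound on $U_t$ is immediate. If $\beta_1=\beta_2$, then $b=1$ and (5) follows.

Suppose $\beta_1<\beta_2$. Let $U,U'$ be the values of $U_t$ at the two pairs, and put $a=|m'|/\sqrt{v'}$ and $Y=(b-a^2)/(b-1)$. By (20), $Yv'\ge U>0$. Since $b\beta_2=b-1+\beta_1$, we also have $U'=v'(1-\beta_1+\beta_1Y)$. Weighted AM–GM now gives

$$
\frac{U'}U\ge\beta_1+\frac{1-\beta_1}Y\ge Y^{-(1-\beta_1)}.
$$

Hence $\theta\log(U'/U)\ge(b-1)(1-Y)=a^2-1\ge2(a-1)$, which is (5).

**Part (b).** The weights $(1-\beta_1)\beta_1^k$ are at most $b$ times the weights $(1-\beta_2)\beta_2^k$. The Cauchy–Schwarz and Minkowski inequalities therefore give

$$
|m_t-g_t|\le\sqrt b\,\Omega_t,\qquad \big|\sqrt{v_t}-|g_t|\big|\le\Omega_t.\tag{21}
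$$

Since $m_t=u_t(\sqrt{v_t}+\epsilon)$ and $|u_t|\le\sqrt b$, it follows that $\big|u_t|g_t|-g_t\big|\le2\sqrt b(\Omega_t+\epsilon)$. Multiplying by the sign of $g_t$ proves (b).

**Part (c).** For small $c$, (21) gives the sign claim and $v_t\ge g_t^2/4$.

If $\beta_1=\beta_2$, then $v_t-m_t^2$ is the variance of the past gradients under the weights $(1-\beta_2)\beta_2^k$, so it is at most $\Omega_t^2$. Thus $\sigma_t\le1-m_t^2/v_t\le4\Omega_t^2/g_t^2$.

If $\beta_1<\beta_2$, then by homogeneity $\sigma_t$ is a fixed function of $(m_{t-1}/g_t,\ v_{t-1}/g_t^2)$. This function is smooth near $(1,1)$ and vanishes there. Because $b>1$, the proof of (a) shows that it is nonnegative on a whole neighborhood of $(1,1)$, so its gradient vanishes there too. The bounds (21) remain valid with $m_{t-1},v_{t-1}$ in place of $m_t,v_t$ and $\Omega_t/\sqrt{\beta_2}$ in place of $\Omega_t$. The argument is therefore within $C\Omega_t/|g_t|$ of $(1,1)$, and Taylor's theorem proves (c). ∎

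## C. Proof of the Cubic Deficit Bound

**Conventions.** Constants $C$ depend only on $Z,\beta_1,\beta_2$, and not on $\bar\eta\in(0,1]$. We choose $\bar\eta$ to satisfy the finitely many smallness conditions below. Constants $C_0$ may also depend on $\bar\eta$ and on the quantities listed in Theorem 1. Both may change from line to line. All step indices are less than $T$.

By Proposition 2(a), $\|u_t\|_\infty\le\sqrt b$. We will define times $t_1\le t_2\le t_3$, each reached within cumulative time $C_0$. If one of them is not reached before $T$, then $S_T$ and $\|w_T\|_\infty$ are at most $C_0$, and (6) is trivial.

**Short memory.** Let $t\ge t_0$. If $t-k\ge t_0$, then (3) gives $S_t-S_{t-k}\le\min\{k\bar\eta,\ k\eta_t\beta_2^{-k/8}\}$. Take $\bar\eta$ so small that $e^{2R\sqrt b\,\bar\eta}\le\beta_2^{-1/8}$. By (18) and $e^x-1\le xe^x$,

$$
|g_{t-k,j}-g_{t,j}|\le RG_t\big(e^{2R\sqrt b(S_t-S_{t-k})}-1\big)\le CG_t\,\eta_t\,k\,\beta_2^{-k/4}.
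$$

The indices with $t-k<t_0$ have total weight $\beta_2^{t-t_0+1}$ in $\Omega_{t,j}^2$. For them, the difference is at most $C_0G_t\beta_2^{-t/8}$. Summing,

$$
\Omega_{t,j}\le C\xi_tG_t,\qquad \xi_t:=\eta_t+C_0\beta_2^{t/4}.\tag{22}
$$

Let $t_1\ge t_0$ be the first index at which the second term of $\xi_t$ is at most $\bar\eta$. Then $t_1\le C_0$, and $\xi_t\le2\bar\eta$ for $t\ge t_1$.

**Descent.** The hypothesis on $\epsilon$ gives $\epsilon\le R\bar\eta G_t$. For $t\ge t_1$, Proposition 2(b) and (22) imply

$$
q_t^\top u_t\ge\|q_t\|_1-C\bar\eta=\gamma_\infty+\Delta_t-C\bar\eta.
$$

Integrating the gradient along the step and using (18),

$$
L(w_{t+1})\le L(w_t)-\eta_tG_t(q_t^\top u_t-C\eta_t)\le L(w_t)-\tfrac12\gamma_\infty\eta_tG_t.
$$

By (19), $G_t\ge L(w_t)/(1+L(w_t))$. So the loss falls below $\log(1+\bar\eta)$ at a time $t_2$ with $S_{t_2}\le C_0$, and it stays there. For $t\ge t_2$ we therefore have $E_t\le\bar\eta$. By (19) and the bound on the step,

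$$
|\log p_{t,i}-\log\tilde p_{t,i}|+|\log p_{t,i}-\log\tilde p_{t+1,i}|\le C\bar\eta.\tag{23}
$$

Consequently,

$$
\log\frac{E_{t+1}}{E_t}=\log\sum_i\tilde p_{t,i}e^{-\eta_tz_i^\top u_t}\le-\eta_t(\gamma_\infty+\Delta_t-C\bar\eta)\le-\tfrac12\gamma_\infty\eta_t.\tag{24}
$$

Since $\gamma(w)\ge-\log E(w)$, this proves the second inequality in (6).

**Corrected iterate.** For $t\ge t_1$, (21) and (22) give $\sqrt{v_{t,j}}\le CG_t$. Hence $U_{t,j}\le C_U^2G_t^2$ for some $C_U\le C$, and $K_{t,j}\ge0$ in (8). In the other direction, $U_{t,j}\ge(1-\beta_1)(1-\beta_2)G_t^2q_{t,j}^2$. Since $x\log(C/x)$ is bounded above for $x>0$,

$$
|q_{t,j}|\,K_{t,j}\le C.\tag{25}
$$

Also $K_{t_1,j}\le C_0$, because $v_{t_1,j}\ge\beta_2^{t_1}v_{0,j}$.

For $t>t_1$, (18) gives $|\rho_t-1|\le C\bar\eta$, and the definition of $\sigma_{t,j}$ reads

$$
\frac{|m_{t,j}|}{\sqrt{v_{t,j}}}+K_{t,j}-K_{t-1,j}=\rho_t-\sigma_{t,j}.\tag{26}
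$$

For $j\in J$, this yields (9) with

$$
\delta_{t,j}=\eta_t\sigma_{t,j}+\eta_t\Big(\frac{|m_{t,j}|}{\sqrt{v_{t,j}}}-s_ju_{t,j}\Big)+(\eta_{t-1}-\eta_t)K_{t-1,j}.\tag{27}
$$

All three terms are nonnegative. Identity (10) follows from (9) and Proposition 1(a), and (13) follows from (10). Identity (12) follows from

$$
\mathrm{KL}(p\,\|\,\tilde p_{t+1})=\sum_ip_i\log p_i+q(p)^\top w_{t+1}+\log E_{t+1}.
$$

For every coordinate $j$, whether or not it lies in $J$, (26) also gives

$$
|w_{t+1,j}|+\eta_tK_{t,j}\le|w_{t,j}|+\eta_{t-1}K_{t-1,j}+\eta_t\rho_t.
$$

With $N_t=\sum_{t_1<k\le t}\eta_k\rho_k$, we obtain

$$
\max\{\|w_{t+1}\|_\infty,\ \|\hat w_t\|_\infty\}\le N_t+C_0.\tag{28}
$$

In particular, $N_t$, $|\Psi_t|$, and $V_t$ are at most $C_0$ during any cumulative time $C_0$.

**KL recursion.** For $t>t_2$, adding (24) to the upper inequality in (13) proves (14).

Suppose $\Delta_t\le\mu/2$. Apply Proposition 1(b) to $p_t$ and test the resulting $\bar p$ in (12). By (4) and (23), its KL term is at most $2\Delta_t/\mu+C\bar\eta$. By (4) and (25), its other term is at most $C\eta_t$. So $V_t\le2\Delta_t/\mu+C\bar\eta$.

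Whether or not $\Delta_t\le\mu/2$, we thus have $\Delta_t\ge\frac\mu2\min\{1,V_t\}-C\bar\eta$. Substituting into (14),

$$
V_t\le V_{t-1}-\eta_t\Big(\frac\mu2\min\{1,V_t\}-C\bar\eta\Big).
$$

Put $C_1=2(C+1)/\mu$, with $C$ the constant in this display, and require $C_1\bar\eta\le1$. Then $V_t>C_1\bar\eta$ implies $V_t\le V_{t-1}-\bar\eta\,\eta_t$. Hence $V_t$ enters $[0,C_1\bar\eta]$ at a time $t_3$ with $S_{t_3}\le C_0$, and it cannot leave.

Both terms in (12) are nonnegative, so $\mathrm{KL}(\pi_t\|\tilde p_{t+1})\le V_t$. Pinsker's inequality and (23) give, for $t\ge t_3$ and small $\bar\eta$,

$$
\|q(\pi_t)-q_t\|_\infty\le C\sqrt{\bar\eta}\le c_\star/4.\tag{29}
$$

**Shortfall of a coordinate with large weight.** Let $t>t_3$ and $j\in J$, and suppose $|q_j(\pi_t)|>c_\star/2$. By (29), $s_jq_{t,j}\ge c_\star/4$. By (22), $\Omega_{t,j}/|g_{t,j}|\le C\xi_t\le C\bar\eta$, so Proposition 2(c) applies. We bound the three terms of (27) as follows.

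- The first is at most $C\eta_t\xi_t^2$.
- The moment $m_{t,j}$ has sign $s_j$, so the second is at most $\eta_t\sqrt b\,\epsilon/\sqrt{v_{t,j}}\le C\eta_t\epsilon/G_t$.
- By (18), $|q_{t-1,j}|\ge c_\star/4-C\bar\eta\ge c_\star/8$. By (25), the third is at most $C(\eta_{t-1}-\eta_t)$.

Thus $\delta_{t,j}\le Cf_t$, where $f_t=\eta_t\xi_t^2+\eta_t\epsilon/G_t+\eta_{t-1}-\eta_t$.

By (19) and (24), $\eta_t/G_t\le C(1/E_{t+1}-1/E_t)$. The terms of $f_t$ that contain $\epsilon$ therefore sum to at most $C\epsilon/E_T\le C\epsilon/G_{T-1}\le C$. It follows that

$$
F:=\sum_{t_3<t<T}f_t\le C_0+C\sum_{t<T}\eta_t^3.\tag{30}
$$

**Absorbing the other coordinates.** Every remaining $j\in J$ has $|q_j(\pi_t)|\le c_\star/2\le|q_j(p^\circ)|/2$. Since all shortfalls are nonnegative,

$$
\sum_{j\in J}|q_j(\pi_t)|\,\delta_{t,j}\le\frac12\sum_{j\in J}|q_j(p^\circ)|\,\delta_{t,j}+Cf_t.
$$

Let $\Sigma=\sum_{t_3<t<T}\sum_{j\in J}|q_j(p^\circ)|\delta_{t,j}$. Summing the lower inequality in (13) gives

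$$
\Psi_{T-1}\ge\gamma_\infty N_{T-1}-\tfrac12\Sigma-CF-C_0.
$$

Testing $p^\circ$ in (11) and summing (10) gives

$$
\Psi_{T-1}\le q(p^\circ)^\top\hat w_{T-1}\le\gamma_\infty N_{T-1}-\Sigma+C_0.
$$

Together these imply $\Sigma\le CF+C_0$. Therefore

$$
\gamma(w_T)\ge-\log E_T=\Psi_{T-1}-V_{T-1}\ge\gamma_\infty N_{T-1}-CF-C_0.
$$

By (28), $N_{T-1}\ge\|w_T\|_\infty-C_0$. With (30), this proves the first inequality in (6). Finally, (7) follows from (6) and $\|w_T\|_\infty\ge\gamma(w_T)/R$. ∎

## D. Proof of the Lower Bound

Implied constants depend only on $\beta_1,\beta_2$. We fix a sufficiently small $r>0$ and take $\eta_*\le r^2$.

**Reduction.** For the data (15), the vector $(1,1,1,0)$ has margin $2$, and $(z_1+z_2)/2=(1,\frac12,\frac12,0)$ has $\ell_1$ norm $2$. Hence $\gamma_\infty=2$ and

$$
\mathcal D(w_t)\ge2w_{t,1}-\tfrac12(z_1+z_2)^\top w_t=w_{t,1}-\tfrac12(w_{t,2}+w_{t,3}).\tag{31}
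$$

Put $h_t=\frac12(z_2-z_1)^\top w_t$ and $x_t=\tanh h_t$. Then

$$
g_t=G_t\Big(1,\frac{1+x_t}2,\frac{1-x_t}2,x_t\Big),\qquad h_{t+1}=h_t-\eta_t\Big(u_{t,4}+\frac{u_{t,2}-u_{t,3}}2\Big).\tag{32}
$$

Define

$$
A_t=\frac{m_{t,4}}{m_{t,1}},\qquad B_t=\frac{(1-\beta_2)\sum_{k\le t}\beta_2^kG_{t-k}^2x_{t-k}}{v_{t,1}},\qquad Q_t=\frac{v_{t,4}}{v_{t,1}}.
$$

Substituting (32) into the moments gives the exact formulas

$$
u_{t,2}=u_{t,1}\frac{1+A_t}{\sqrt{1+2B_t+Q_t}},\qquad u_{t,3}=u_{t,1}\frac{1-A_t}{\sqrt{1-2B_t+Q_t}}.\tag{33}
$$

**Rescaled dynamics.** Let $\kappa_i=(1-\beta_i)/(1+\beta_i)$, so that $0<\kappa_2\le\kappa_1$ and $\kappa_2<1$. For $t\ge2$, put $\alpha_t=\kappa_1\eta_t/2$ and

$$
\omega_t=\Big(\frac{(-1)^th_t}{\alpha_t},\ \frac{(-1)^{t-1}m_{t-1,4}}{\kappa_1\alpha_tG_t},\ \frac{v_{t-1,4}}{\alpha_t^2G_t^2}\Big).
$$

Our runs will have $h_0,h_1,\eta_0,\eta_1=O(\eta_2)$. Call a run *close up to time $t$* if $\|\omega_k-\mathbf1\|\le r$ for $2\le k\le t$.

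For such a run, $x_k=(-1)^k\alpha_k(1+O(r))$ in this range. Consecutive values of $G_k$ and of $\alpha_k$ have ratio $1+O(r^2)$. Summing geometric series, and writing $r_t=r+\beta_2^{t/2}$, we find

$$
\begin{aligned}
A_t&=(-1)^t\alpha_t(\kappa_1+O(r_t)), & Q_t&=\alpha_t^2(1+O(r_t)),\\
B_t&=(-1)^t\alpha_t(\kappa_2+O(r_t)), & u_{t,1}&=1+O(r_t).
\end{aligned}\tag{34}
$$

By (33), $u_{t,2}-u_{t,3}=O(\alpha_t)$. Equations (1) and (32) then give $\omega_{t+1}=\Phi(\omega_t)+O(r^2)$, where $\Phi(y,\bar m,\bar v)=(y',\bar m',\bar v')$ is defined by

$$
\bar m'=-\beta_1\bar m+(1+\beta_1)y,\qquad \bar v'=\beta_2\bar v+(1-\beta_2)y^2,\qquad y'=-y+2\bar m'/\sqrt{\bar v'}.
$$

The map $\Phi$ fixes $\mathbf1=(1,1,1)$. So any run that is close up to time $t$ satisfies

$$
\omega_{t+1}-\mathbf1=M(\omega_t-\mathbf1)+O(r^2),\qquad
M=\begin{pmatrix}2\beta_1+2\beta_2-1&-2\beta_1&-\beta_2\\1+\beta_1&-\beta_1&0\\2(1-\beta_2)&0&\beta_2\end{pmatrix}.\tag{35}
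$$

**Hyperbolicity.** The characteristic polynomial of $M$ is $P(z)=z^3+a_2z^2+a_1z+a_0$, with

$$
a_2=1-\beta_1-3\beta_2,\qquad a_1=3\beta_1+\beta_2-\beta_1\beta_2,\qquad a_0=-\beta_1\beta_2.
$$

We have $P(1)=2(1+\beta_1)(1-\beta_2)>0$ and $P(-1)=-4(\beta_1+\beta_2)<0$. Moreover,

$$
a_1-a_0a_2=3\beta_1(1-\beta_2^2)+\beta_2(1-\beta_1^2)>0,\qquad 1-a_0^2-(a_1-a_0a_2)=(1-\beta_2)\chi.
$$

A nonreal root of modulus one would force $P(z)=(z+a_0)(z^2+(a_2-a_0)z+1)$. Comparing the coefficients of $z$ would then give $\chi=0$. Thus $M$ has no eigenvalue on the unit circle.

The Schur–Cohn criterion places all roots of a real monic cubic inside the unit disk if $P(1)>0>P(-1)$ and $1-a_0^2>|a_1-a_0a_2|$. This applies when $\chi>0$.

**Reaching a prescribed state.** Let the target $(y,\bar m,\bar v)$ be within $r$ of $\mathbf1$. Consider the equations

$$
a'=\beta_1a+\frac{\bar m}{1+\beta_1},\qquad (1-\beta_2)(\beta_2a^2+a'^2)=\bar v.
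$$

After substituting $a'$, the left side of the second equation increases strictly to infinity in $a\ge0$. At $a=0$ it is smaller than $\bar v$ for small $r$, because $\beta_2>0$. So there is a unique positive solution $(a,a')$, and it depends continuously on the target. Set

$$
w_0=(1,0,0,-\alpha_2a),\qquad \eta_0=\frac{\alpha_2(a+a')\sqrt{1-\beta_2}}{1-\beta_1},\qquad \eta_1=\frac{\alpha_2(a'+y)\sqrt{\bar v}}{\kappa_1\bar m}.
$$

All coordinates of $g_0$ are positive, so all coordinates of $u_0$ equal $(1-\beta_1)/\sqrt{1-\beta_2}$. Hence $h_0=\alpha_2a$ and $h_1=-\alpha_2a'$. It follows that

$$
m_{1,4}=-\kappa_1\alpha_2G_2(\bar m+O(r^2)),\qquad v_{1,4}=\alpha_2^2G_2^2(\bar v+O(r^2)).
$$

Then (32) and (33) give $h_2=\alpha_2(y+O(r^2))$. So $\omega_2$ equals the target up to $O(r^2)$.

**A run that stays close.** Let $W$ be the unstable subspace of $M$, and let $\Pi$ be the projection onto $W$ along the stable subspace. For $\zeta\in W$ with $\|\zeta\|\le r$, run Adam with target $\mathbf1+\zeta$. Define

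$$
e_2=\omega_2-\mathbf1-\zeta,\qquad e_{t+1}=\omega_{t+1}-\mathbf1-M(\omega_t-\mathbf1)\quad(t\ge2).
$$

Let $\tilde e_t$ be the projection of $e_t$ onto the ball of radius $r^{3/2}$. Each $\tilde e_t$ is continuous in $\zeta$, since all second moments are positive. Consider the map

$$
\zeta\mapsto-\sum_{k\ge2}M^{2-k}\,\Pi\tilde e_k(\zeta),
$$

with negative powers of $M$ taken on $W$. The series converges uniformly, so the map is continuous, and its values have norm $O(r^{3/2})\le r$. By Brouwer's theorem it has a fixed point $\zeta$.

For this $\zeta$, define $\zeta_2=\zeta+\tilde e_2$ and $\zeta_{t+1}=M\zeta_t+\tilde e_{t+1}$. Then

$$
\zeta_t=\sum_{2\le k\le t}M^{t-k}(I-\Pi)\tilde e_k-\sum_{k>t}M^{t-k}\Pi\tilde e_k,
$$

so $\|\zeta_t\|=O(r^{3/2})\le r$ for every $t$.

We claim that $\omega_t-\mathbf1=\zeta_t$ for all $t\ge2$. At $t=2$ this holds because $e_2=O(r^2)$ is not truncated. If it holds up to time $t$, the run is close up to time $t$. Then (35) gives $e_{t+1}=O(r^2)$, so $\tilde e_{t+1}=e_{t+1}$ and the claim holds at $t+1$. The run therefore stays close forever.

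**Accumulated deficit.** Expanding (33) and inserting (34) gives, for $t\ge2$,

$$
\begin{aligned}
u_{t,1}-\frac{u_{t,2}+u_{t,3}}2&=u_{t,1}\Big(\frac{Q_t}2-\frac32B_t^2+A_tB_t+O(\alpha_t^3)\Big)\\
&=\alpha_t^2\Big(\frac12-\frac32\kappa_2^2+\kappa_1\kappa_2+O(r_t)\Big).
\end{aligned}
$$

Since $\kappa_1\ge\kappa_2$, the constant in the last bracket is at least $(1-\kappa_2^2)/2>0$. For small $r$ it dominates the $O(r)$ part of the error.

Multiply by $\eta_t$ and sum over $t$. The $\beta_2^{t/2}$ part of the error and the steps $t=0,1$ contribute $O(\eta_*^3)$ in total. The right side of (31) starts at $1$, so $\mathcal D(w_T)\ge\frac12+c\sum_{t<T}\eta_t^3$.

The bound $\|w_T\|_\infty\le2+\sqrt b\,S_T$ gives the next inequality in (17), after decreasing $c$. For the last one, put $X=S_TT^{-2/3}$. Hölder's inequality gives $1+\sum_{t<T}\eta_t^3\ge1+X^3\ge(1+X)/2$, while $1+S_T\le T^{2/3}(1+X)$.

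**The stable case.** If $\chi>0$, then $W=\{0\}$, and the induction applies to every run with $\|\omega_2-\mathbf1\|<r^{3/2}$. This condition and the other initial estimates persist on a neighborhood of the triple constructed above.

For bias-corrected RMSProp, $\chi=1$. Extend the definition of $\alpha_t$ to all $t\ge0$ and take $w_0=(1,0,0,-\alpha_0)$. The limiting recursion becomes

$$
\bar m'=y,\qquad \bar v'=\beta_2\bar v+(1-\beta_2)y^2,\qquad y'=-y+2y\sqrt{(1-\beta_2^{t+1})/\bar v'}.
$$

It has the exact solution $y_t=1$, $\bar v_t=1-\beta_2^t$. Fix $t'\ge2$ with $\beta_2^{t'}\le r^2$. By continuity over finitely many steps, for small $\eta_*$ the run stays within $r^2$ of this solution up to time $t'$. In particular, $\omega_{t'}=\mathbf1+O(r^2)$.

From $t'$ on, bias correction adds only an $O(r^2)$ error to (35), so the same induction keeps the run close. The corrected stepsizes are at least $\sqrt{1-\beta_2}\,\eta_t$, so the deficit estimate holds with a smaller $c$. ∎
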